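# Moderation Can Be Easier to Estimate Than the Treatment Effect: Minimax Rates for Conditional Marginal Effects with Smooth Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a conditional marginal effect can be estimated when main effects are rough and interactions are smooth. We consider a binary treatment, a scalar moderator, and $d$ controls. The main effects of the controls have Hölder smoothness $s>0$, and the covariate density is bounded below and $s$-smooth in the controls. All other terms in the outcome regression and the log-odds of treatment have smoothness $\gamma\ge1$.

When the controls enter both equations additively, the minimax rate for the difference between the effects at two moderator values is the larger of the oracle rate and the **5/4 power** of the usual second-order rate. The rate for the effect at one value is the larger of the oracle rate and the rate for a constant effect. Both gains disappear without the restriction on the propensity score. If the moderator also enters linearly, the interaction coefficient is $\sqrt n$-estimable exactly when $s\ge d/6$, whereas the effect itself requires $s\ge d/4$. The pointwise results extend to a model without additivity when $\gamma\ge s$. In the additive model with $\gamma\ge5/2$, we also find the $L^2$ minimax rate for the centered effect curve, which can be polynomially faster than the pointwise rate.

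## 1 Introduction

A conditional hypothesis is a claim about a difference. When Huddy, Mason and Aarøe (2015) argue that partisan identity moderates the anger caused by an electoral threat, the issue is whether strong partisans respond more than weak ones. With observational data, researchers usually answer such questions by estimating a conditional marginal effect curve and reading off its slope. The available guarantees for the slope are then inherited from those for the curve.

Zheng and Yin (n.d.) approach this problem from the premise that interactions are simpler than main effects. They rewrite the augmented inverse propensity weighting (AIPW) signal in terms of a directly estimated treatment effect, and they leave the search for other orthogonal signals as an open direction. Their signal still has a bias of second order in the nuisance errors. This leaves two questions. Can simple interactions buy more than second-order accuracy? If so, how much?

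In this paper, we answer both questions over Hölder classes. The premise must be applied to the propensity score as well as to the outcome. The leading confounding bias is then the same at every value of the moderator, and it cancels from the shape of the curve.

Our leading case is the additive model

$$\mathbb E[Y\mid W,X,Z]=b(Z)+f(X)+Wg(X),\qquad \operatorname{logit}\mathbb P(W=1\mid X,Z)=u(Z)+\psi(X).$$

Here $X$ is scalar and $f,g,\psi$ have smoothness $\gamma\ge1$. The functions $b,u$ and the covariate density have smoothness $s$ in $Z\in[0,1]^d$, and the density is bounded below. Define

$$\alpha_k=n^{-1/(2+k/\gamma)},\qquad \nu_k=n^{-1/\{1+k/(2\gamma)+d/(4s)\}}.\tag{1.1}$$

Thus $\alpha_1$ is the oracle regression rate, and $\nu_0=n^{-4s/(4s+d)}$ is the classical low-smoothness rate for an average effect. Table 1 gives our results for this model. Upper and lower bounds match up to constants.

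**Table 1: Minimax rates with an additive outcome regression**

| Target | Log-odds of treatment | Minimax rate | Oracle rate attained iff |
|---|---|---|---|
| $g(x_0)$ or $g(x_1)-g(x_0)$ | not assumed additive | $\alpha_1\vee\nu_1$ | $s\ge d\gamma/(4\gamma+2)$ |
| $g(x_0)$ | additive | $\alpha_1\vee\nu_0$ | $s\ge d\gamma/(4\gamma+4)$ |
| $g(x_1)-g(x_0)$ | additive | $\alpha_1\vee\nu_1^{5/4}$ | $s\ge d\gamma/(6\gamma+3)$ |
| $g-\int g$ in $L^2$, for $\gamma\ge5/2$ | additive | $\alpha_1\vee\nu_0^{5/4}$ | $s\ge d\gamma/(6\gamma+5)$ |

The estimators use a signal built from five observations. Two form a very close pair, and three neighbors residualize the treatment, the moderator and the outcome. For the last row, the estimator also learns which directions of the curve are exposed to confounding, and uses its closest pairs only in those directions. The lower bounds use priors under which a three-way dependence among rough functions imitates moderation.

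Section 2 defines the targets and reviews earlier work. Section 3 presents the assumptions, the signal and the theorems. Section 4 concludes. Proofs are in the appendices.

## 2 The Conditional Marginal Effect

### 2.1 Definition

We observe $n$ independent copies of $O=(Y,W,X,Z)$, with treatment $W\in\{0,1\}$, moderator $X\in[0,1]$ and controls $Z\in[0,1]^d$. Let $\mu(w,x,z)$ be the outcome regression and $e(x,z)$ the propensity score. Under the stable unit treatment value assumption, unconfoundedness and overlap, the conditional average treatment effect is $\tau(x,z)=\mu(1,x,z)-\mu(0,x,z)$. The conditional marginal effect is $g(x)=\mathbb E[\tau(X,Z)\mid X=x]$.

Fix $x_0\ne x_1$ and $z_0$. Our pointwise targets are the *level* and the *moderation contrast*,

$$\tau_*=\tau(x_0,z_0),\qquad \Delta=\tau(x_1,z_0)-\tau(x_0,z_0).$$

When $\tau$ does not depend on $z$, these are $g(x_0)$ and $g(x_1)-g(x_0)$.

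### 2.2 Parametric and Orthogonal Approaches

The multiplicative interaction model (Brambor, Clark and Golder, 2006) and the varying coefficient model (Hainmueller, Mummolo and Xu, 2019) are linear in the controls. Regression of an orthogonal signal removes that restriction at the price of a second-order bias (Semenova and Chernozhukov, 2021; Kennedy, 2023). Bansak (2021) and Bearth and Lechner (2024) study moderation contrasts directly.

The extra robustness of interaction parameters goes back to Vansteelandt et al. (2008), whose multiply robust equations are the algebraic precursor of our signal. A recent preprint (arXiv:2612.31778) obtains higher-order orthogonality from an invariance condition on weights, when treatment is defined by several conditions. Mackey, Syrgkanis and Zadik (2018) obtain it from restrictions on the treatment noise.

### 2.3 Minimax Approach

Robins et al. (2008, 2009) established the rate $n^{-1/2}\vee\nu_0$ for average effects. Kennedy et al. (2024) established $\alpha_d\vee\nu_d$ for a conditional effect given $d$ covariates. Both upper bounds need some regularity of the covariate density, whose role is examined by Hou and Li (2026). Liu and Neykov (2026) show that pointwise and $L^2$ rates agree in the model of Kennedy et al. These models do not separate main effects from interactions in the propensity score.

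We borrow several techniques. Projection U-statistics come from Robins et al. (2008). Close pairs are combined with more distant neighbors by Dobriban et al. (2026) and Hou and Li (2026). Our lower bound is related to the local prior constructions of Aronow and Lopatto (2026), and its arrangement of scales resembles the truncations used for cubic functionals (Kerkyacharian and Picard, 1996; Robins et al., 2008).

## 3 Third-Order Orthogonal Estimators

### 3.1 Assumptions

Any distribution with overlap can be written as

$$\mu(w,x,z)=b(z)+f(x,z)+w\tau(x,z),\qquad \operatorname{logit}e(x,z)=u(z)+\psi(x,z),$$

where $f(x_0,\cdot)=\psi(x_0,\cdot)=0$. Let $p_w(x,z)$ be the joint density of $(W,X,Z)$, so that $p_1=e^{u+\psi}p_0$. Let $C^s$ denote the Hölder space whose derivatives of order $\lceil s\rceil-1$ have exponent $s-\lceil s\rceil+1$. Fix $s>0$ and $L\ge4$.

**Assumption 1** (Rough main effects). *For all $w$ and $x$, we have $p_w\ge1/L$ and $\|p_w(x,\cdot)\|_{C^s}\le L$. Also $\|b\|_{C^s}\le L$ and $\operatorname{Var}(Y\mid W,X,Z)\le L$.*

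This implies overlap and $u\in C^s$. The density is unknown and need not be continuous in $x$.

**Assumption 2** (Simple outcome interactions). *$f,\tau\in\mathcal G$.*

**Assumption 3** (Simple propensity interaction). *$\psi\in\mathcal G$.*

We treat three choices of $\mathcal G$ together. The integer $q$ counts the controls on which its members may depend.

- **Linear** ($q=0$, $\gamma=\infty$): affine functions of $x$ with coefficients bounded by $L$. This is the multiplicative interaction model with nonparametric controls.
- **Additive** ($q=0$, $1\le\gamma<\infty$): functions of $x$ with $C^\gamma$ norm at most $L$.
- **Nonparametric** ($q=d$, $\max(1,s)\le\gamma<\infty$): functions of $(x,z)$ with $C^\gamma$ norm at most $L$. This choice imposes smoothness but no functional form.

Let $\mathcal P$ contain the distributions satisfying Assumptions 1–3, and let $\mathcal P^+$ contain those satisfying Assumptions 1–2. Throughout, $n$ is sufficiently large, and constants in $\lesssim$ and $\asymp$ depend only on $s,\gamma,d,L,x_0,x_1$.

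### 3.2 Motivation and Illustrative Example

Suppose temporarily that $X$ is binary, the model is additive, and $f,g,\psi$ have been fitted without error. Let $v(z)$ be the log-odds of $X=1$ among untreated units. Write $\delta u,\delta v,\delta b$ for the true minus the fitted main effects. The ratio of true to fitted cell probabilities has the form

$$\frac{\mathbb P(w,x\mid z)}{\widehat{\mathbb P}(w,x\mid z)}=c(z)\,e^{w\,\delta u(z)+x\,\delta v(z)}.$$

The AIPW signals for $g(0)$ and $g(1)-g(0)$ therefore have biases

$$\mathbb E\big[c\,(e^{\delta u}-1)\,\delta b\big]\qquad\text{and}\qquad \mathbb E\big[c\,(e^{\delta u}-1)(e^{\delta v}-1)\,\delta b\big].$$

The contrast has one more small factor. To turn this into an optimal estimator, we must handle a continuum of moderator values and unknown $f,g,\psi$. We must also resolve two of the three factors more finely than the typical spacing of the observations.

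### 3.3 Orthogonal Signal

**Scales.** Given a target accuracy $\epsilon$, choose powers of two $\ell\asymp n^{-1/d}$ and $H\asymp\epsilon^{1/\gamma}$, with $H=1$ in the linear case. Let $h_0$ and $h_1$ be the largest powers of two not exceeding $\ell$ such that

$$\ell^sh_0^{2s}\le\epsilon,\qquad h_1^{2s}\le\epsilon.$$

All scales $h,j$ below are powers of two. A $j$-cube is a dyadic cube of side $j$.

**Test functions.** Partition $[0,1]$ into intervals $I$ of length $H$, with $x_0\in I_0$ and $x_1\in I_1$. Let $\mathcal T=[0,1]^d$ if $q=0$, and let $\mathcal T$ be the $H$-cube containing $z_0$ if $q=d$. Put $k_\gamma=\lceil\gamma\rceil$, or $k_\gamma=1$ in the linear case. Polynomial degrees are counted in each coordinate.

The test functions of $I$ are the products $\phi(x)\omega(z)$. Here $\phi$ is $H^{-1}\mathbf 1_I$ times a monomial of degree at most $k_\gamma$, after rescaling $I$ to $[0,1]$. If $q=d$, then $\omega$ is $H^{-d}\mathbf 1_{\mathcal T}$ times such a rescaled monomial. If $q=0$, then $\omega=1$. Let $\mathcal S$ be the span of all test functions.

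For a function $a$, let $|a|_I=\sup_{I\times\mathcal T}|a|$. For a linear functional $a$, let $|a|_I$ be its largest absolute value on the test functions of $I$. In both cases put

$$\|a\|_{[k]}=\Big(H\sum_I|a|_I^k+|a|_{I_0}^k+|a|_{I_1}^k\Big)^{1/k},\qquad k=1,2.$$

**Statistics.** Let $P_j$ and $P_j^+$ be the $L^2(dz)$ projections onto piecewise polynomials on $j$-cubes, of degrees $k_0=\lceil s\rceil$ and $3k_0+k_\gamma$. Write $K_{ab}$ for the kernel of $P_\ell$ at $(Z_a,Z_b)$, and $K^+_{12}$ for the kernel of $P_h^+$ at $(Z_1,Z_2)$.

A *candidate* is a triple $\vartheta=(\check\psi,\check f,\check\tau)\in\mathcal G^3$ with $\check\psi(x_0,\cdot)=\check f(x_0,\cdot)=0$. For a candidate, put

$$\bar W=1-W,\qquad r=e^{-\check\psi(X,Z)},\qquad R=Y-\check f(X,Z)-W\check\tau(X,Z).$$

Subscripts indicate observations, and $\mathbb U$ averages over ordered tuples of distinct observations. Our signal is

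$$\begin{aligned}\Lambda_h={}&\omega_1K^+_{12}\bar W_2\times K_{13}\,(W_1r_1\bar W_3-\bar W_1W_3r_3)\times K_{14}\bar W_4(\phi_1-\phi_4)\\&\times\bar W_5\{K_{15}(R_1-R_5)-K_{25}(R_2-R_5)\},\end{aligned}\tag{3.1}$$

and $\widehat m_h(\phi\omega)=\mathbb U\Lambda_h$. We also use the pair statistics

$$\begin{aligned}\widehat m_h^\psi(\phi\omega)&=\mathbb U\big[\omega_1K^+_{12}W_1\bar W_2r_1(\phi_1-\phi_2)\big],\\ \widehat m_h^w(\phi\omega)&=\mathbb U\big[\omega_1K^+_{12}\mathbf 1\{W_1=w\}\bar W_2\phi_1(R_1-R_2)\big],\qquad w=0,1,\\ \widehat m_h^{\rm lev}(\omega)&=\mathbb U\big[\omega_1K^+_{12}W_1\bar W_2r_1(R_1-R_2)\big].\end{aligned}\tag{3.2}$$

Removing the hat denotes the expectation at a fixed candidate.

### 3.4 Theoretical Analysis

Let $\beta_h$ denote $m_h$ at the true $(\psi,f,\tau)$.

**Lemma 1** (Third-order bias). *Under Assumptions 1–3, $|\beta_h|_I\lesssim\ell^sh^{2s}$ for every $I$ and every $h\le\ell$.*

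The pair statistics have bias of order $h^{2s}$. The signal (3.1) gains a factor $n^{-s/d}$ and obeys the same variance bound. The next theorem shows that this gain is the largest possible. For a scalar target $T$, write $\mathfrak R(T,\mathcal Q)=\inf_{\widehat T}\sup_{P\in\mathcal Q}\mathbb E_P|\widehat T-T(P)|$.

**Theorem 1** (Pointwise rates). *For each of the three choices of $\mathcal G$ in Section 3.1,*

(a) $\mathfrak R(\Delta,\mathcal P)\asymp\alpha_{q+1}\vee\nu_{q+1}^{5/4}$;

(b) $\mathfrak R(\tau_*,\mathcal P)\asymp\alpha_{q+1}\vee\nu_q$;

(c) $\mathfrak R(\Delta,\mathcal P^+)\asymp\mathfrak R(\tau_*,\mathcal P^+)\asymp\alpha_{q+1}\vee\nu_{q+1}$.

Part (c) is the counterpart of the known second-order rate, and it shows that the gains come from Assumption 3. In part (b), the moderator adds a dimension to the oracle term but none to the nuisance term. Whenever the level cannot be estimated at the oracle rate, the contrast can be estimated polynomially faster than the level; see (A.7).

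In the linear case, the interaction coefficient has minimax rate

$$n^{-1/2}\vee n^{-5s/(4s+d)}.$$

For $d/6\le s<d/4$, the slope of the marginal effect line is therefore $\sqrt n$-estimable, while its intercept is not.

The next result concerns the whole shape $g^c=g-\int_0^1g$.

**Theorem 2** (Integrated rate). *In the additive case with $\gamma\ge5/2$, for every $s>0$ and $d\ge1$,*

$$\inf_{\widehat g^c}\sup_{P\in\mathcal P}\mathbb E_P\|\widehat g^c-g^c\|_{L^2[0,1]}\asymp n^{-\gamma/(2\gamma+1)}\vee n^{-5s/(4s+d)}.$$

Under integrated loss, confounding costs no more for the entire shape than for one interaction coefficient. If $s<d\gamma/(6\gamma+3)$, this rate is polynomially faster than that of Theorem 1(a). There is no such gap in ordinary Hölder regression or in the model of Liu and Neykov (2026).

The reason is that the third-order bias in a direction $\phi$ depends on how $\mathbb E[\bar W\phi(X)\mid Z]$ fluctuates. Only a few orthogonal directions can have large fluctuations, and they can be learned without using the outcome.

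### 3.5 Summary of the Algorithm

**Algorithm 1.**

*Step 1.* Set $\epsilon$ equal to the rate claimed for the target. For each candidate, form
$$\widehat D=\|\widehat m^\psi_{h_0}\|_{[2]}+\|\widehat m^0_{h_0}\|_{[2]}+\|\widehat m^1_{h_0}\|_{[2]}.$$

*Step 2.* Minimize the relevant criterion over candidates.

- For Theorem 1(a), use $\|\widehat m_{h_0}\|_{[1]}+\ell^s\widehat D+\widehat D^2$.
- For Theorem 1(b), add $\max_\omega|\widehat m^{\rm lev}_{h_1}(\omega)|$ to that criterion.
- For Theorem 1(c), use $\|\widehat m^0_{h_1}\|_{[2]}+\|\widehat m^1_{h_1}\|_{[2]}$.
- For Theorem 2, use (C.4) in Appendix C.

*Step 3.* Evaluate the target at the minimizing $\check\tau$.

Minimizing to within $1/n$ over a countable dense set of candidates gives a measurable estimator with the same guarantees.

## 4 Concluding Remarks

When interactions are simple in both the outcome regression and the log-odds of treatment, the shape of a conditional marginal effect curve is less exposed to residual confounding than its level. Theorems 1 and 2 measure this advantage exactly in the stated Hölder models. Doubts about the height of an estimated curve need not apply with equal force to its slope.

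The results concern rates of estimation. The estimators use the smoothness parameters, and we have not studied their computation, limit distributions or finite-sample behavior. The integrated rate for $\gamma<5/2$ remains open.

## References

"Any-one robust treatment effect estimation with higher-order Neyman orthogonality." 2026. arXiv:2612.31778.

Aronow, P. M. and P. Lopatto. 2026. "Nearly-minimax variance estimation under rough random design." arXiv:2607.13170.

Bansak, K. 2021. "Estimating causal moderation effects with randomized treatments and non-randomized moderators." *Journal of the Royal Statistical Society A* 184(1):65–86.

Bearth, N. and M. Lechner. 2024. "Causal machine learning for moderation effects." arXiv:2401.08290.

Brambor, T., W. R. Clark and M. Golder. 2006. "Understanding interaction models." *Political Analysis* 14(1):63–82.

Dobriban, E., R. Mukherjee, J. M. Robins and Z. Wang. 2026. "Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach." arXiv:2609.08783.

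Hainmueller, J., J. Mummolo and Y. Xu. 2019. "How much should we trust estimates from multiplicative interaction models?" *Political Analysis* 27(2):163–192.

Hou, Y. and Z. Li. 2026. "Minimax rates for pointwise CATE estimation: the role of design smoothness." arXiv:2610.18623.

Huddy, L., L. Mason and L. Aarøe. 2015. "Expressive partisanship." *American Political Science Review* 109(1):1–17.

Kennedy, E. H. 2023. "Towards optimal doubly robust estimation of heterogeneous causal effects." *Electronic Journal of Statistics* 17(2):3008–3049.

Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman. 2024. "Minimax rates for heterogeneous causal effect estimation." *Annals of Statistics* 52(2):793–816.

Kerkyacharian, G. and D. Picard. 1996. "Estimating nonquadratic functionals of a density using Haar wavelets." *Annals of Statistics* 24(2):485–507.

Liu, S. and M. Neykov. 2026. "Global minimax rates for heterogeneous treatment effect estimation." arXiv:2610.37496.

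Mackey, L., V. Syrgkanis and I. Zadik. 2018. "Orthogonal machine learning: Power and limitations." *International Conference on Machine Learning*.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart. 2008. "Higher order influence functions and minimax estimation of nonlinear functionals." arXiv:0805.3040.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart. 2009. "Semiparametric minimax rates." *Electronic Journal of Statistics* 3:1305–1321.

Semenova, V. and V. Chernozhukov. 2021. "Debiased machine learning of conditional average treatment effects and other causal functions." *Econometrics Journal* 24(2):264–289.

Tropp, J. A. 2015. "An introduction to matrix concentration inequalities." *Foundations and Trends in Machine Learning* 8(1–2):1–230.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

Vansteelandt, S., T. J. VanderWeele, E. J. Tchetgen and J. M. Robins. 2008. "Multiply robust inference for statistical interactions." *Journal of the American Statistical Association* 103(484):1693–1704.

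Zheng, L. and W. Yin. n.d. "A robust estimation approach for conditional marginal effects with binary treatments." Manuscript.

## Appendix A: Upper Bounds in Theorem 1

### A.1 Preliminaries

We always have $\epsilon\ge\alpha_{q+1}$. Hence $\ell\le H$ when $q=d$, and $\mathcal T$ is always a union of $\ell$-cubes. Every member of $\mathcal G-\mathcal G$ is uniformly within $O(\epsilon)$ of $\mathcal S$ on $[0,1]\times\mathcal T$. Test functions satisfy $\|\phi\|_1,\|\omega\|_1\lesssim1$ and $\|\phi\|_2^2\lesssim1/H$. Substitution in (1.1) gives

$$\begin{aligned}\epsilon\ge\alpha_k\vee\nu_k^{5/4}&\ \Longrightarrow\ (n^2h_0^dH^k)^{-1}\lesssim\epsilon^2,\\ \epsilon\ge\alpha_k\vee\nu_k&\ \Longrightarrow\ (n^2h_1^dH^k)^{-1}\lesssim\epsilon^2.\end{aligned}\tag{A.1}$$

Put $Q_j=\mathrm{Id}-P_j$, $Q_j^+=\mathrm{Id}-P_j^+$ and $D_j=P_{j/2}-P_j$. Let $|F|_{(j)}$ be the largest $C^s$ norm of $F$ on a $j$-cube, after rescaling that cube to the unit cube. This norm is submultiplicative up to a constant. It is equivalent to the supremum norm on piecewise polynomials of bounded degree. Taylor's theorem gives, for $i\le j$,

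$$|F|_{(i)}\lesssim|F|_{(j)},\qquad |Q_iF|_{(i)}+|Q_i^+F|_{(i)}\lesssim(i/j)^s|F|_{(j)}.\tag{A.2}$$

If $\pi$ is piecewise polynomial on $h$-cubes, of degree at most $2k_0+k_\gamma$, then $\pi P_hF$ lies in the range of $P_h^+$. Hence

$$\Big|\int\pi F\,Q_h^+G\Big|\le\|\pi\|_1\,\|Q_hF\|_\infty\,\|Q_h^+G\|_\infty.\tag{A.3}$$

For a function $T$ of one observation, let $[T](z)$ be $\mathbb E[T\mid Z=z]$ times the density of $Z$. Write

$$A=[\bar W]=\int p_0\,dx,\qquad \Phi=[\bar W\phi]=\int\phi\,p_0\,dx.$$

### A.2 Sampling Error

**Lemma A.1.** *Let $h\le\ell$ and $\phi\in L^2[0,1]$, and let $\omega$ be as in Section 3.3. Each statistic in (3.1)–(3.2) satisfies*

$$\mathbb E\sup_\vartheta|\widehat m-m|^2\lesssim\frac{\|\phi\|_2^2}{n^2h^dH^q}+q\,\epsilon^2\|\phi\|_1^2,$$

*where $\phi=1$ for $\widehat m^{\rm lev}_h$.*

*Proof.* Let $k\in\{2,5\}$ be the order of the statistic. First fix any functions $r,R$ of one observation with $|r|\lesssim1$ and $|R|\lesssim1+|Y|$. The kernel is bounded by a constant times the envelope

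$$\mathcal H=\Gamma(Z_1,\dots,Z_k)\Big(\sum_i|\phi_i|\Big)\Big(1+\sum_i|Y_i|\Big).$$

Here $\Gamma=H^{-q}h^{-d}\ell^{-d(k-2)}$ if all the $Z_i$ share an $\ell$-cube in $\mathcal T$ and $Z_1,Z_2$ share an $h$-cube. Otherwise $\Gamma=0$.

For nonempty $S\subseteq\{1,\dots,k\}$, integration gives

$$\mathbb E\{\mathbb E(\mathcal H\mid O_S)\}^2\lesssim\|\phi\|_2^2H^{-q}\times\begin{cases}h^{-d}\ell^{-d(|S|-2)},&\{1,2\}\subseteq S,\\ \ell^{-d(|S|-1)},&\text{otherwise.}\end{cases}$$

The variance of the U-statistic is at most a constant times the sum of these quantities, weighted by $n^{-|S|}$. Since $n\ell^d\asymp1$ and $h\le\ell$, it is $O(\|\phi\|_2^2/(n^2h^dH^q))$. The same variance bound holds for $\mathbb U\mathcal H$, whose mean is $O(\|\phi\|_1)$.

Now take the supremum. Each statistic is linear in each of $r$ and $R$ that it contains. If $q=0$, write each of the Lipschitz functions $a=r,\check f,\check\tau$ as

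$$a(x)=a(0)+\int_0^1a'(t)\mathbf 1\{x>t\}\,dt.$$

The supremum is then bounded by a finite sum of integrals of absolute deviations with fixed $r,R$. Minkowski's inequality completes this case.

If $q=d$, first replace the three functions by their Lagrange interpolants in $z$, of degree $k_\gamma$, on a regular grid in $\mathcal T$. This changes the kernel by $O(\epsilon\mathcal H)$. Each interpolant is a finite sum of fixed bounded functions of $z$ times Lipschitz functions of $x$, so the preceding argument applies. ∎

### A.3 Stability

Let $\Omega(x,x',z)\asymp1$ be symmetric in $(x,x')$. Define the symmetric bilinear form

$$\mathcal E(a,y)=\int_{\mathcal T}\iint\Omega(x,x',z)\,y(x,z)\{a(x,z)-a(x',z)\}\,dx\,dx'\,dz.$$

Symmetrizing in $x$ and $x'$ shows that

$$\mathcal E(a,a)\gtrsim\int_{\mathcal T}\int\Big(a-\int a\,dx\Big)^2dx\,dz.\tag{A.4}$$

**Lemma A.2.** *For $a\in\mathcal G-\mathcal G$ and $k=1,2$,*
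$$\|a-a(x_0,\cdot)\|_{[k]}\lesssim\|\mathcal E(a,\cdot)\|_{[k]}+\epsilon.$$

*Proof.* At a cost of $O(\epsilon)$, assume $a\in\mathcal S$. After subtracting a function of $z$, assume $\int a\,dx=0$.

For $y\in\mathcal S$, we have $\int_{I\times\mathcal T}y^2\asymp H^{1+q}|y|_I^2$. Moreover, $y\mathbf 1_I$ is a combination of test functions with coefficients $O(H^{1+q}|y|_I)$. Thus, for any weight $\Omega_0(x,z)\asymp1$,

$$|y|_I\lesssim\max_{\phi\omega\text{ of }I}\Big|\iint\Omega_0\,y\,\phi\omega\Big|.\tag{A.5}$$

Taking $\Omega_0=\int\Omega\,dx'$ gives

$$|y|_I\lesssim|\mathcal E(y,\cdot)|_I+\operatorname{avg}|y|,\tag{A.6}$$

where the average is over $[0,1]\times\mathcal T$.

Let $\sigma=\operatorname{sign}a-\int\operatorname{sign}a\,dx$. By (A.4), there is $y\in\mathcal S$ with $\operatorname{avg}y^2\lesssim1$ such that $\mathcal E(y,y')=\iint\sigma y'$ for all $y'\in\mathcal S$. By (A.6), $\|y\|_\infty\lesssim1$. Therefore

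$$\operatorname{avg}|a|=H^{-q}\mathcal E(a,y)\lesssim H\sum_I|\mathcal E(a,\cdot)|_I.$$

Insert this into (A.6) for $a$, and use $|a(x_0,\cdot)|\le|a|_{I_0}$. ∎

For a candidate, write $\delta_\psi=\psi-\check\psi$, $\delta_f=f-\check f$ and $\delta_\tau=\tau-\check\tau$. Put

$$\delta_I=|\delta_\psi|_I+|\delta_f|_I+|\delta_\tau|_I,\qquad \delta=\|\delta_\psi\|_{[2]}+\|\delta_f\|_{[2]}+\|\delta_\tau\|_{[2]}.$$

**Lemma A.3.** *Under Assumptions 1–2,*
$$\|\delta_f\|_{[2]}+\|\delta_\tau\|_{[2]}\lesssim\|m^0_h\|_{[2]}+\|m^1_h\|_{[2]}+h^{2s}+\epsilon.$$
*If Assumption 3 also holds, then $\|\delta_\psi\|_{[2]}\lesssim\|m_h^\psi\|_{[2]}+h^{2s}+\epsilon$. At the truth, the corresponding means in (3.2) are $O(h^{2s})$.*

*Proof.* Each mean in (3.2) is a difference of terms $\int\omega[T]P_h^+[T']$. The brackets have bounded $C^s$ norms; this uses $\gamma\ge s$ when $q=d$. By (A.3), deleting $P_h^+$ costs $O(h^{2s})$.

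Let a prime denote evaluation at $(x',z)$, and put $t=e^{\delta_\psi}$. Up to that error,

$$\begin{aligned}m_h^\psi&=\iiint\omega\,e^up_0p_0'\,\phi\,(t-t'),\\ m_h^w&=\iiint\omega\,p_wp_0'\,\phi\,(w\delta_\tau+\delta_f-\delta_f'),\\ m_h^{\rm lev}&=\iiint\omega\,e^up_0p_0'\,t\,(\delta_\tau+\delta_f-\delta_f').\end{aligned}$$

These integrals vanish at the truth. Apply Lemma A.2 to $\delta_f$ with $\Omega=p_0p_0'$. Apply it to $\delta_\psi$ with $\Omega=e^up_0p_0'(t-t')/(\delta_\psi-\delta_\psi')$, defining the quotient by continuity. Finally, apply (A.5) to an approximant of $\delta_\tau$ in the equation for $w=1$. ∎

### A.4 Proof of Lemma 1

Integrating out observations 3, 4 and 5 in (3.1) produces the residuals

$$\widetilde W=Wr\,P_\ell A-\bar WP_\ell[Wr],\qquad \widetilde\phi=\phi\,P_\ell A-P_\ell\Phi,\qquad \widetilde R=R\,P_\ell A-P_\ell[\bar WR].$$

Hence

$$m_h=\int\omega\Big\{[\widetilde W\widetilde\phi\widetilde R]\,P_h^+A-[\widetilde W\widetilde\phi]\,P_h^+[\bar W\widetilde R]\Big\}.\tag{$*$}$$

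Define

$$\tilde u=e^uP_\ell A-P_\ell(e^uA),\qquad \tilde b=bP_\ell A-P_\ell(bA),\qquad \tilde v=\Phi P_\ell A-AP_\ell\Phi.$$

Since $\tilde u=Q_\ell(e^uA)-e^uQ_\ell A$, and likewise for $\tilde b$, (A.2) gives $|\tilde u|_{(\ell)}+|\tilde b|_{(\ell)}\lesssim\ell^s$.

At the truth, $rp_1=e^up_0$. Consequently

$$[\widetilde W\,T(X,Z)]=\tilde u\int Tp_0\,dx\qquad\text{for every integrable }T.\tag{$**$}$$

Also $\mathbb E(\widetilde R\mid W,X,Z)=\tilde b$. Thus $(*)$ becomes

$$\beta_h=\int\omega\,\tilde v\,G_h,\qquad G_h=\tilde u\,\{Q_h^+(A\tilde b)-\tilde b\,Q_h^+A\}.$$

Decompose

$$\tilde v=-(P_\ell\Phi)\,Q_\ell A+\{(P_h-P_\ell)\Phi\}\,P_\ell A+\sum_{j\le h}(D_j\Phi)\,P_\ell A.$$

We bound the contributions to $\beta_h$ separately.

(i) Apply (A.3) with $\pi=\omega P_\ell\Phi$, taking $F=\tilde uQ_\ell A$ and $F=\tilde u\tilde bQ_\ell A$. In both cases $\|Q_hF\|_\infty\lesssim\ell^sh^s$. The first part contributes $O(\ell^sh^{2s}\|\omega P_\ell\Phi\|_1)$.

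(ii) Apply (A.3) with $\pi=\omega\{(P_h-P_\ell)\Phi\}P_\ell A$, taking $F=\tilde u$ and $F=\tilde u\tilde b$. The second part contributes $O(h^{2s}\|\omega(P_h-P_\ell)\Phi\|_1)$.

(iii) The function $F=\omega(P_\ell A)G_h$ satisfies $|F|_{(h)}\lesssim H^{-q}\ell^sh^s$, and $\int FD_j\Phi=\int(Q_jF)D_j\Phi$. The term indexed by $j$ therefore contributes $O(\ell^sj^sH^{-q}\int_{\mathcal T}|D_j\Phi|)$.

For a test function, $\|\Phi\|_{C^s}\lesssim1$. The total is at most a constant times $\ell^sh^{2s}+\sum_{j\le h}\ell^sj^{2s}\lesssim\ell^sh^{2s}$. ∎

### A.5 Expansion Around the Truth

**Lemma A.4.** *Under Assumptions 1–3, take $\Omega=A^3e^up_0p_0'$. Every candidate satisfies*

$$|m_h-\beta_h-\mathcal E(\delta_\tau,\cdot)|_I\lesssim\ell^s(\delta_I+\delta)+\delta_I^2+\delta^2.$$

*If $q=0$, it also satisfies*

$$|(m_h-\beta_h)-(m_{h/2}-\beta_{h/2})|_I\lesssim h^s(\delta_I+\delta).$$

*Proof.* Write $r=r^0+r^\sharp$ and $R=R^0+R^\sharp$, where $r^0,R^0$ are the true values. Then $|r^\sharp|\lesssim|\delta_\psi|$ and $R^\sharp=\delta_f+W\delta_\tau$. Expression $(*)$ is bilinear in $(r,R)$, and the pair $(r^0,R^0)$ gives $\beta_h$.

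All projections are local and bounded in supremum norm, and $|\widetilde\phi|\lesssim|\phi|+1$. For $z\in\mathcal T$, integrating one candidate error against $(|\phi|+1)\,dx$ gives $O(\delta_I+\delta)$. Integrating a product of two gives $O(\delta_I^2+\delta^2)$.

The pair $(r^\sharp,R^\sharp)$ thus contributes $O(\delta_I^2+\delta^2)$. For $(r^\sharp,R^0)$, we may replace $\widetilde R$ by $\tilde b=O(\ell^s)$, so its contribution is $O(\ell^s(\delta_I+\delta))$.

For $(r^0,R^\sharp)$, identity $(**)$ supplies a factor $\tilde u=O(\ell^s)$ in every term except the one containing $W\delta_\tau$. That term is

$$\int\omega\,(P_h^+A)(P_\ell A)^2e^u\int p_0\,\widetilde\phi\,\delta_\tau\,dx\,dz.$$

Deleting all projections, including those in $\widetilde\phi$, costs $O(\ell^s(\delta_I+\delta))$. What remains is $\mathcal E(\delta_\tau,\phi\omega)$.

For the second claim, replace $P_h^+$ in $(*)$ by $P_h^+-P_{h/2}^+$. This operator maps $A$ to a function of size $O(h^s)$. It maps $[\bar W\widetilde R]$ to one of size $O(h^s\|[\bar WR]\|_{C^s})$. When $q=0$, we have $\|[\bar WR^\sharp]\|_{C^s}\lesssim\int|\delta_f|\,dx\lesssim\delta$. Hence each of the three pairs other than $(r^0,R^0)$ contributes $O(h^s(\delta_I+\delta))$. ∎

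### A.6 Completion of the Upper Bounds

*Part (a).* Let $\Xi$ be $\epsilon$ plus the sum of $\sup_\vartheta\|\widehat m-m\|_{[2]}$ over the statistics in the criterion. Lemma A.1 and (A.1) give $\mathbb E\Xi^2\lesssim\epsilon^2$.

Note that $h_0^{4s}\le\ell^sh_0^{2s}\le\epsilon$. By Lemmas 1 and A.3, the criterion at the truth is $O(\Xi+\Xi^2)$. The same bound therefore holds at the minimizer. There, Lemma A.3 gives $\delta\lesssim\widehat D+h_0^{2s}+\Xi$, so

$$\ell^s\delta+\delta^2\lesssim\Xi+\Xi^2.$$

Lemmas 1, A.4 and A.2 now yield

$$\|\delta_\tau-\delta_\tau(x_0,\cdot)\|_{[1]}\lesssim\Xi+\Xi^2.$$

The left side bounds the error in $\Delta$. Taking expectations proves the upper bound.

*Part (b).* Since $\gamma\ge1$,

$$\frac45\Big(1+\frac{q+1}{2\gamma}+\frac d{4s}\Big)\le\frac15\Big(2+\frac{q+1}\gamma\Big)+\frac45\Big(1+\frac q{2\gamma}+\frac d{4s}\Big).\tag{A.7}$$

Thus $\nu_{q+1}^{5/4}\le\alpha_{q+1}\vee\nu_q=\epsilon$. Include the sampling error of $\widehat m_{h_1}^{\rm lev}$ in $\Xi$. The argument for (a) still applies, and it also gives $|m^{\rm lev}_{h_1}|\lesssim\Xi+\Xi^2$ at the minimizer.

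In the formula for $m^{\rm lev}$ in Lemma A.3, the contribution of $\delta_f-\delta_f'$ vanishes by symmetry if $t=1$. It is therefore $O(\delta^2)$. The contribution of $\delta_\tau-\delta_\tau(x_0,\cdot)$ has already been bounded. Hence

$$\max_\omega\Big|\int\omega(z)\,\Omega_0(z)\,\delta_\tau(x_0,z)\,dz\Big|\lesssim\Xi+\Xi^2$$

for a weight $\Omega_0\asymp1$. The argument for (A.5), applied in $z$ alone, gives $|\delta_\tau(x_0,z_0)|\lesssim\Xi+\Xi^2$.

*Part (c).* Define $\Xi$ using $\widehat m^0_{h_1}$ and $\widehat m^1_{h_1}$. Again $\mathbb E\Xi^2\lesssim\epsilon^2$, and Lemma A.3 gives $\|\delta_\tau\|_{[2]}\lesssim\Xi$ at the minimizer. ∎

## Appendix B: Lower Bounds in Theorem 1

Notation introduced here is local to this appendix. We perturb $K\in\{2,3\}$ rough functions.

### B.1 A Kernel

**Lemma B.1.** *For $0<\rho\le1$, there is a real function $M_0$ on $(\mathbb R^d)^K$, invariant under common translations, with the following properties.*

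(a) *It equals 1 when all arguments coincide, and vanishes when two are more than 3 apart.*

(b) *If the arguments take exactly two values $y,y'$, then $|M_0|\le\mathbf 1\{|y-y'|\le2\rho\}$.*

(c) *$\int M_0^2\,dy_1\cdots dy_{K-1}\lesssim\rho^d$.*

(d) *$M_0=\int e^{\mathrm i\sum_a\zeta_a\cdot y_a}\,\mathsf m(d\zeta)$ for a complex measure satisfying*
$$\mathcal N:=\int\prod_a(1+|\zeta_a|)^s\,d|\mathsf m|\lesssim\rho^{-2s}.$$

For $K=3$, a single bump of width $\rho$ would give $\rho^{-3s}$ in (d). The improvement to $\rho^{-2s}$ produces the power $5/4$.

*Proof.* Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$. Put $k_t(y)=\kappa(|y|^2/t^2)$. For $K=2$, take $M_0=k_\rho(y_1-y_2)$.

For $K=3$, put

$$B_t=\kappa\Big(\frac{\sum_{a<b}|y_a-y_b|^2}{2t^2}\Big),\qquad \rho_m=2^m\rho,\qquad \sigma_m=3^{-m}.$$

Let $m_*$ be the largest $m\ge0$ with $2\rho_m\le\sigma_m$, or zero if there is none. Then $\sigma_{m_*}/12\le\rho_{m_*}\le\sigma_{m_*}$. Define

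$$M_0=B_{\rho_{m_*}}-\frac12\sum_{m=1}^{m_*}B_{\sigma_m}\sum_{a<b}(k_{\rho_m}-k_{\rho_{m-1}})(y_a-y_b).$$

Suppose two arguments coincide and the third differs from them by $y$. Then $B_t=k_t(y)$, and the coincident pair contributes zero. Also $k_{\sigma_m}=1$ on the support of $k_{\rho_m}-k_{\rho_{m-1}}$. The sum telescopes and leaves $M_0=k_\rho(y)$. Together with the supports of the $B_t$, this proves (a) and (b).

With $y_3$ fixed, the $m$th summand is bounded and has support of volume $O((\rho_m\sigma_m)^d)$. The first term has support of volume $O((\rho_{m_*}\sigma_{m_*})^d)$. Since $\rho_m\sigma_m=(2/3)^m\rho$, the triangle inequality in $L^2$ proves (c).

Both $B_t$ and $k_t$ are dilates of smooth compactly supported functions of coordinate differences. Their Fourier measures have bounded mass and decay rapidly beyond frequency $1/t$. Multiplication convolves these measures, and $k_t(y_a-y_b)$ has frequency zero in the third argument. The $m$th summand therefore contributes at most a constant times

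$$\rho_m^{-2s}\sigma_m^{-s}=\rho^{-2s}(3/4)^{ms}$$

to $\mathcal N$. The first term obeys the same bound with $m=m_*$. Summing proves (d). ∎

### B.2 A Path of Priors

Let $\mathbb B$ be the set of $K$-tuples of functions on $\mathbb R^d$ that are supported in $[-1,1]^d$ and have $C^s$ norms at most a small constant $c_0$. It is compact in the supremum norm. Choose a smooth $\chi\ge0$, supported in the same cube, with $\sum_{j\in\mathbb Z^d}\chi(y-j)^K=1$.

There is a random $U\in\mathbb B$ such that

$$\mathbb E\prod_aU_a(y_a)=\lambda\,M_0(y_1,\dots,y_K)\prod_a\chi(y_a),\qquad \lambda\gtrsim\rho^{2s}.\tag{B.1}$$

To construct it, draw $\zeta$ from $\mathcal N^{-1}\prod_a(1+|\zeta_a|)^s|\mathsf m|$. Draw $K-1$ independent uniform phases $\varpi_a$, and choose the last so that $\sum_a\varpi_a$ is the argument of $d\mathsf m/d|\mathsf m|$ at $\zeta$. Set

$$U_a(y)=c\,\chi(y)(1+|\zeta_a|)^{-s}\cos(\zeta_a\cdot y+\varpi_a).$$

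For a small constant $c$, we have $U\in\mathbb B$. Averaging over the phases gives (B.1) with $\lambda=c^K2^{1-K}/\mathcal N$.

Below, a polynomial in $\eta$ means a polynomial in finitely many point values of $\eta$. The symbol $\partial_{U_a}$ denotes the derivative of the $a$th component in direction $U_a$.

**Lemma B.2.** *For every integer $D\ge K$, there are a signed kernel $\mathcal A$ on $\mathbb B$ and probability measures $\pi_t$, $0\le t\le t_*$, such that $\dot\pi_t=-\pi_t\mathcal A$ and*

$$\mathcal AF(\eta)=\mathbb E\,\partial_{U_1}\cdots\partial_{U_K}F(\eta)$$

*for every polynomial $F$ of degree at most $D$. The number $t_*>0$ and a bound on the total variation of $\mathcal A$ depend only on $D$.*

*Proof.* Choose distinct nodes $t_0,\dots,t_D\in[0,1/2]$. Choose weights with $\sum_ic_iP(t_i)=P'(0)$ and $\sum_i\bar c_iP(t_i)=P(1)$ for all univariate polynomials $P$ of degree at most $D$. Define

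$$\mathcal AF(\eta)=\mathbb E\sum_{i_0,\dots,i_K}\bar c_{i_0}c_{i_1}\cdots c_{i_K}\,F\big(t_{i_0}(\eta_a+t_{i_a}U_a)_{a\le K}\big).$$

All arguments of $F$ lie in $\mathbb B$, the stated identity holds, and $\mathcal A1=0$.

Taking absolute values of the weights gives $|\mathcal A|\le C_D\Gamma$ for a Markov kernel $\Gamma$. With $\delta_0$ the point mass at zero, put

$$\pi_0=\sum_{m\ge0}2^{-m-1}\delta_0\Gamma^m,\qquad \pi_t=\pi_0e^{-t\mathcal A}.$$

Since $\pi_0\Gamma\le2\pi_0$, the exponential series gives $|\pi_t-\pi_0|\le(e^{2C_Dt}-1)\pi_0$. Hence $\pi_t$ is a probability measure for $t\le\log2/(2C_D)$. ∎

### B.3 The Hypotheses

Put $H=\epsilon^{1/\gamma}$ and $\ell=n^{-1/d}$, with $\epsilon$ chosen below. Let $F(x)$ be a smooth bump of height 1 and width $H$ at $x_0$. In the linear case take $F(x)=x-x_1$ instead. Let $G=1$ if $q=0$, and let $G(z)$ be a bump of height 1 and width $H$ at $z_0$ if $q=d$.

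With $\varphi$ the standard normal density, let $P_{\theta,\eta}$ have density proportional to

$$\tilde p_{\theta,\eta}(o)=\tfrac12\exp\Big\{\sum_{a<K}S_a(w,x)\eta_a(z)\Big\}\;\varphi\Big(y-G(z)\Big\{\eta_K(z)+\theta\prod_{a<K}S_a(w,x)\Big\}\Big).$$

We use three versions.

| Part of Theorem 1 | $K$ | Factors | $k$ |
|---|---|---|---|
| (a) | 3 | $S_1=w,\ S_2=F(x)$ | $q+1$ |
| (b) | 2 | $S_1=w$ | $q$ |
| (c) | 2 | $S_1=wF(x)$ | $q+1$ |

In each row, every relevant target is a fixed nonzero multiple of $\theta$. Also $f=0$, and $\tau\in\mathcal G$ whenever $0\le\theta\le c\epsilon$ for a small $c$.

For the oracle bound, use the first row with $\eta=0$ and $\epsilon=\alpha_{q+1}$. The Kullback–Leibler divergence between the samples at $\theta=0$ and $\theta=c\epsilon$ is $O(c^2n\epsilon^2H^{q+1})=O(c^2)$. Le Cam's two-point inequality gives the lower bound $\alpha_{q+1}$ for both targets.

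For the remaining bounds, set $\epsilon=\nu_k^{(K+2)/4}$. We may assume $\epsilon\ge\alpha_k$, since otherwise the oracle bound suffices. Define $\rho$ by $\rho^{2s}\ell^{Ks}=\epsilon$. Direct substitution gives

$$nH^k\rho^d\epsilon^2=1.\tag{B.2}$$

In particular $\rho\le1$. Also $H\ge\ell$ when $q=d$.

Let

$$\eta(z)=\ell^s\sum_j\eta^{(j)}(z/\ell-j),\qquad \eta^{(j)}\in\mathbb B,$$

where the sum runs over the $O(n)$ blocks meeting $[0,1]^d$. The supports have bounded overlap, so the components of $\eta$, and $G\eta_K$, have $C^s$ norms $O(c_0)$. For small $c_0$, Assumption 1 holds. In the first two rows $\psi=0$, so Assumption 3 holds as well.

Put $\Theta=\lambda\ell^{Ks}\gtrsim\epsilon$, and fix $D\ge K$ with $s(D+1)>d$. Let $\Pi_\theta$ make the blocks independent, each with law $\pi_{\theta/\Theta}$. This is defined for $0\le\theta\le c\epsilon$.

### B.4 The Mixtures Are Close

Let $\mathcal L=\prod_{i\le n}\tilde p_{\theta,\eta}(O_i)$ and $\mathcal M_\theta=\int\mathcal L\,d\Pi_\theta$. After normalization, $\mathcal M_\theta$ is a mixture of the laws $P_{\theta,\eta}^n$. The mixing measure is $\Pi_\theta$ reweighted by $(\int\tilde p_{\theta,\eta})^n$. By Lemma B.2,

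$$\partial_\theta\mathcal M_\theta=\int\Big(\partial_\theta\mathcal L-\Theta^{-1}\sum_j\mathcal A_j\mathcal L\Big)d\Pi_\theta,\tag{B.3}$$

where $\mathcal A_j$ acts on block $j$. Let $\xi_i$ be the outcome residuals under $P_{\theta,\eta}$. They are independent standard normal variables, independent of the treatments and covariates.

*Taylor approximation.* Move block $j$ along $\eta^{(j)}+t(\eta'-\eta^{(j)})$, where $\eta'\in\mathbb B$ and $t$ is complex. The likelihood is entire in $t$. For $|t|\le\ell^{-s}$, its modulus is at most $\mathcal LE_j$, where

$$E_j=\exp\Big\{C\sum_{i:\,Z_i\text{ in block }j}(1+|\xi_i|)\Big\},\qquad \mathbb EE_j\le(1+C'\ell^d)^n\lesssim1.$$

By Cauchy's estimate, the Taylor polynomial of degree $D$ at $\eta^{(j)}$ has error $O(\ell^{s(D+1)}\mathcal LE_j)$ throughout $\mathbb B$. Lemma B.2 and (B.1) therefore give

$$\frac{\sum_j\mathcal A_j\mathcal L}{\Theta\mathcal L}=\sum_{i_1,\dots,i_K}M(Z_{i_1},\dots,Z_{i_K})\,\xi_{i_K}G(Z_{i_K})\prod_{a<K}S_a(O_{i_a})+\mathrm{err}.$$

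Here $\mathbb E|\mathrm{err}|\lesssim n\ell^{s(D+1)}/\epsilon$, and

$$M(z_1,\dots,z_K)=M_0(z_1/\ell,\dots,z_K/\ell)\sum_j\prod_a\chi(z_a/\ell-j).$$

The last sum lies in $[0,1]$ by Hölder's inequality, and $M(z,\dots,z)=1$.

*Cancellation.* The terms with $i_1=\dots=i_K$ sum exactly to $\partial_\theta\mathcal L/\mathcal L$. Let $\mathcal R$ be the sum of the remaining terms. It is linear in the $\xi_i$, so

$$\mathbb E\mathcal R^2=\sum_i\mathbb E\Big[G(Z_i)^2\Big\{\sum_{(i_1,\dots,i_{K-1})\ne(i,\dots,i)}M(Z_{i_1},\dots,Z_{i_{K-1}},Z_i)\prod_{a<K}S_a(O_{i_a})\Big\}^2\Big].$$

Let $N_i$ count the observations with controls within $3\ell$ of $Z_i$. The inner sum has at most $N_i^2$ nonzero terms. Conditional on $O_i$ and any two other observations, $N_i^2$ has bounded mean. By Cauchy–Schwarz, it suffices to sum the expected squares of the individual terms.

For each $i$, the tuples with two distinct indices contribute $O(\rho^d)$, by Lemma B.1(b) and $n\ell^d=1$. Those with three distinct indices contribute $O(\rho^d)$, by Lemma B.1(c). The support of $G$ supplies a further factor $H^q$. When $F$ is present, integration over its argument supplies a factor $H$. Consequently, by (B.2),

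$$\mathbb E\mathcal R^2\lesssim nH^k\rho^d=\epsilon^{-2},$$

uniformly in $\theta$ and $\eta$.

*Conclusion.* Equation (B.3) now gives $\int|\partial_\theta\mathcal M_\theta|\lesssim\epsilon^{-1}\int\mathcal M_\theta$. Thus the derivative of $\mathcal M_\theta/\int\mathcal M_\theta$ has $L^1$ norm $O(1/\epsilon)$. For small $c$, the normalized mixtures at $\theta=0$ and $\theta=c\epsilon$ are within total variation distance $1/2$. Their targets are constant on each mixture and differ by a multiple of $\epsilon$. Le Cam's inequality completes the proof of Theorem 1. ∎

## Appendix C: Proof of Theorem 2

### C.1 Lower Bound

The hypotheses for the linear case of Theorem 1(a) belong to the additive model. Their centered curves differ in $L^2$ by a constant multiple of $\theta$. This gives the lower bound $\nu_0^{5/4}$.

The submodel with a uniform design, $e=1/2$, $b=f=0$ and Gaussian errors is ordinary regression on the treated observations. The usual $L^2$ lower bound over a Hölder ball (Tsybakov, 2009, Section 2.6), applied with bumps of integral zero, gives $\alpha_1$.

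### C.2 Learning the Exposed Directions

Put $\epsilon=\alpha_1\vee\nu_0^{5/4}$ and $J=\dim\mathcal S\asymp1/H$. Since $\gamma\ge5/2$,

$$\sqrt J\,\ell^s\lesssim n^{s/(4s+d)-s/d}\lesssim(\log n)^{-3},\qquad \sqrt J\,\epsilon\lesssim1,\qquad \sqrt{J/n}\lesssim\epsilon.\tag{C.1}$$

Give $\mathcal S$ the $L^2[0,1]$ inner product, and identify functionals with vectors. Then $\|m\|^2\asymp H\sum_I|m|_I^2$. Write

$$t_j=\ell^sj^{2s},\qquad \sigma_j=(n^2j^d)^{-1/2}.$$

If $h_0=\ell$, the sums over $2h_0\le j\le\ell$ below are empty, and the rest of this subsection is unnecessary. Otherwise $\ell^{3s}>\epsilon$, which forces $s<d/6$. Moreover $t_{h_0}\asymp\epsilon$, and $\sigma_{h_0}\lesssim\epsilon$ by (A.1). Since $t_j\sigma_j$ is proportional to $j^{2s-d/2}$,

$$\sum_{2h_0\le j\le\ell}\sqrt{t_j\sigma_j}\lesssim\epsilon.\tag{C.2}$$

For $2h_0\le j\le\ell$, define a positive semidefinite quadratic form on $\mathcal S$ by

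$$\Sigma_j(\phi)=t_j^2\|P_\ell\Phi\|_2^2+j^{4s}\|(P_j-P_\ell)\Phi\|_2^2+\ell^{2s}j^{2s}\|D_j\Phi\|_2^2.$$

For a bounded operator $T$, Bessel's inequality bounds the trace of $\phi\mapsto\|T\Phi\|_2^2$ by $\int\|Tp_0(x,\cdot)\|_2^2\,dx$. Hence $\operatorname{tr}\Sigma_j\lesssim t_j^2$.

**Lemma C.1.** *Half of the sample suffices to construct symmetric estimators with*
$$\mathbb E\|\widehat\Sigma_j-\Sigma_j\|_{\rm op}\lesssim t_j\sigma_j.$$

*Proof.* The projections are nested. Thus $\Sigma_j$ is a combination of the forms $B_i(\phi)=\|P_i\Phi\|_2^2$, for $i\in\{\ell,j,j/2\}$, with coefficients $O(\ell^st_j)$.

Let $\mathbf p$ be an orthonormal basis vector of $\mathcal S$, so that $|\mathbf p(x)|^2\lesssim J$. Let $\mathcal K_i$ be the kernel of $P_i$. An unbiased estimator of $B_i$ is

$$\widehat B_i=\mathbb U\big[\bar W_1\bar W_2\,\mathcal K_i(Z_1,Z_2)\,\mathbf p(X_1)\mathbf p(X_2)^\top\big].$$

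Condition on all the controls. Bessel's inequality gives $|\mathbb E(\bar W\mathbf p(X)\mid Z)|\lesssim1$. The variance calculation in Lemma A.1 then shows that the conditional mean of $\widehat B_i$ differs from $B_i$ by $O(\sigma_i)$ in expected Frobenius norm.

Given the controls, $\widehat B_i=\sum_CS_C$ is a sum of independent symmetric matrices, one for each $i$-cube $C$ containing $N_C\ge2$ observations. They satisfy

$$\|S_C\|_{\rm op}\lesssim N_C^2J\sigma_i^2,\qquad \|\mathbb E(S_C^2\mid\text{controls})\|_{\rm op}\lesssim N_C^4J\sigma_i^4.$$

Since $ni^d\lesssim1$, binomial bounds give

$$\mathbb E\sum_CN_C^4\mathbf 1\{N_C\ge2\}\lesssim\sigma_i^{-2},\qquad \mathbb E\max_CN_C^2\lesssim\log^2n.$$

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). For independent centered symmetric $J\times J$ matrices $T_C$ of norm at most $B$, it gives

$$\mathbb E\Big\|\sum T_C\Big\|_{\rm op}\le\sqrt{2v\log(2J)}+\tfrac13B\log(2J),\qquad v=\Big\|\sum\mathbb ET_C^2\Big\|_{\rm op}.$$

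Apply it conditionally, and use $\sqrt J\sigma_i\lesssim1$. This gives $\mathbb E\|\widehat B_i-B_i\|_{\rm op}\lesssim\sqrt J\sigma_i\log^3n$. The claim follows from (C.1). ∎

Let $k_j=\lceil t_j/\sigma_j\rceil\asymp t_j/\sigma_j$. Let $\Pi_h$ be the projection onto the joint span of the leading $\min(k_j,J)$ eigenvectors of $\widehat\Sigma_j$, over $2h_0\le j\le h$. Its rank is $O(k_h)$, because $t_j/\sigma_j$ increases geometrically. By Weyl's inequality, every unit vector $\phi$ with $\Pi_h\phi=0$ satisfies

$$\Sigma_j(\phi)\le\lambda_j^2:=\frac{\operatorname{tr}\Sigma_j}{k_j}+2\|\widehat\Sigma_j-\Sigma_j\|_{\rm op},\qquad 2h_0\le j\le h.\tag{C.3}$$

Put $\lambda_j=t_j$ for $j\le h_0$. Lemma C.1 and (C.2) give $\mathbb E\sum_{j\le\ell}\lambda_j\lesssim\epsilon$.

### C.3 The Estimator

Compute the statistics of Section 3.3 on the other half of the sample. Define

$$\widehat m^*=\widehat m_\ell+\sum_{2h_0\le h\le\ell}\Pi_h(\widehat m_{h/2}-\widehat m_h),$$

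and minimize

$$\|\widehat m^*\|+\ell^s\widehat D+\sqrt J\,\widehat D^2.\tag{C.4}$$

Let $m^*$ be the mean of $\widehat m^*$ given the first half. Apply Lemma A.1 to an orthonormal basis of $\mathcal S$, and to one of the range of each $\Pi_h$. By (C.1) and (C.2),

$$\mathbb E\sup_\vartheta\|\widehat m^*-m^*\|\lesssim\sqrt{J/n}+\sum_h\sqrt{k_h}\,\sigma_h\lesssim\epsilon.\tag{C.5}$$

### C.4 Bias at the Truth

At the truth, $m^*$ equals

$$\beta^*=\beta_{h_0}+\sum_{2h_0\le h\le\ell}(\mathrm{Id}-\Pi_h)(\beta_h-\beta_{h/2}).$$

With $w_{jh}=j/h+(h/\ell)^s$, we claim that

$$|(\beta_h-\beta_{h/2})(\phi)|\lesssim t_h\|P_\ell\Phi\|_2+h^{2s}\|(P_h-P_\ell)\Phi\|_2+\sum_{j\le h}w_{jh}\,\ell^sj^s\|D_j\Phi\|_2.\tag{C.6}$$

Use the decomposition of $\tilde v$ from Section A.4. Bounds (i) and (ii) apply with both $G_h$ and $G_{h/2}$. The term $j=h$ follows from $\|G_h-G_{h/2}\|_\infty\lesssim\ell^sh^s$.

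For $j<h$, the function $(P_\ell A)(G_h-G_{h/2})$ is a sum of two products $\pi F$. In each, $F\in\{\tilde u,\tilde u\tilde b\}$, and $\pi$ is piecewise polynomial on $h/2$-cubes with size $O(h^s)$. Split $F=P_hF+Q_hF$. The piecewise polynomial $\pi P_hF$ has size $O(\ell^sh^s)$, so

$$\|Q_j(\pi P_hF)\|_\infty\lesssim(j/h)^{k_0+1}\ell^sh^s\le(j/h)\,\ell^sj^s.$$

Also $|\pi Q_hF|_{(h/2)}\lesssim h^{2s}$, so

$$\|Q_j(\pi Q_hF)\|_\infty\lesssim h^sj^s=(h/\ell)^s\ell^sj^s.$$

The orthogonality used in (iii) now proves (C.6).

Take a unit vector $\phi$ with $\Pi_h\phi=0$. Use (C.3) for $j\ge2h_0$, and $\|D_j\Phi\|_2\lesssim j^s$ for $j\le h_0$. The right side of (C.6) is then $O(\sum_{j\le h}w_{jh}\lambda_j)$. For each $j$, we have $\sum_{j\le h\le\ell}w_{jh}\lesssim1$. Together with Lemma 1, this gives

$$\mathbb E\|\beta^*\|\lesssim\epsilon.\tag{C.7}$$

### C.5 Conclusion

Let $\Xi$ be $h_0^{2s}+\epsilon$ plus the uniform sampling errors of the three statistics in $\widehat D$. Their root mean squares are $O(\sqrt J\sigma_{h_0})$. This is $O(\epsilon)$ if $h_0=\ell$, and it is $O(\sqrt J\ell^sh_0^{2s})=O(h_0^{2s})$ otherwise. Hence (C.1) gives

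$$\mathbb E\big(\ell^s\Xi+\sqrt J\,\Xi^2\big)\lesssim\epsilon.$$

Combining this with (C.5) and (C.7), the criterion (C.4) has expectation $O(\epsilon)$ at the truth. The same holds at the minimizer. There, Lemma A.3 gives $\delta\lesssim\widehat D+\Xi$, so

$$\mathbb E\big(\|m^*\|+\ell^s\delta+\sqrt J\,\delta^2\big)\lesssim\epsilon.$$

Apply the first part of Lemma A.4 to $m_\ell$, and its second part to each increment in $m^*$. Since $\sum_{h\le\ell}h^s\lesssim\ell^s$ and $(H\sum_I\delta_I^4)^{1/2}\lesssim\sqrt J\delta^2$,

$$\|m^*-\beta^*-\mathcal E(\delta_\tau,\cdot)\|\lesssim\ell^s\delta+\sqrt J\,\delta^2.$$

Thus $\mathbb E\|\mathcal E(\delta_\tau,\cdot)\|\lesssim\epsilon$. Finally, (A.4), applied to an approximant of $\delta_\tau$ in $\mathcal S$, gives

$$\mathbb E\Big\|\delta_\tau-\int_0^1\delta_\tau\Big\|_2\lesssim\epsilon.$$

This proves Theorem 2. ∎
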